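# Optimal Error Exponents for a Single Monitor in Bounded-Degree Privacy-Preserving Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Mo added a detector to noise-masked average consensus on $n$ agents. It works with a delay of $n$ steps and bounds the error that undetected attackers can add to the consensus value. We determine how small this bound can be made when the graph, the symmetric weights and the detector may all be chosen. The degree and the number $p$ of attackers stay bounded, and the initial state is unrestricted. Let $\varphi$ be the decay rate of the noise, and put

$$\gamma=\min_{\chi>0}\frac{\operatorname{arsinh}(\varphi\cosh\chi)}{\chi}.$$

Up to a factor $n^{\varepsilon}$, the best error that one agent can certify is $n^{-(1-\gamma)/2}$ for nonnegative weights and $n^{-1/2}$ for signed weights. The lower bounds hold for every detector and need only one attacker. Matching networks exist for infinitely many $n$, with degree depending on $p,\varphi,\varepsilon$. They keep every benign initial state private and reduce the delay to the optimal order $\log n$. With signed weights every agent attains the bound, and with nonnegative weights $p+1$ designated agents do.

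## 1 Introduction

In average consensus each agent sees only its neighbors. A malicious agent can therefore inject inputs far from the agent that is trying to check the result. A curious agent can use the messages it receives to estimate the initial states of others. Noise that defeats the second attack also gives cover to the first.

For malicious agents, Sundaram and Hadjicostis [3] and Pasqualetti, Bicchi and Bullo [4] showed that connectivity decides detectability for generic weights. Yuan and Ishii [5] detect attacks using two-hop messages. For curious agents, Mo and Murray [2] introduced decaying noise that sums to zero and so preserves the exact average.

Several works treat both threats. Liu, Ren and Mo [6] bound the undetected disturbance by a reachable set. Fiore and Russo [7] and Ramos et al. [8] change the update rule. Katewa, Anguluri and Pasqualetti [9] study how privacy mechanisms affect detection in interconnected systems. To our knowledge, none of these determines the best achievable error as a function of $n$.

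The closest work is that of Sun and Mo [1]. They keep the algorithm of [2] and compare a parity residual with a decaying threshold. Under a rank condition they obtain a confidence interval for the consensus error. We use their model, and our results differ from theirs in three ways.

1. Their interval belongs to one detector. Our lower bounds cover every detector that an agent could run.
2. For nonnegative weights, bounded degree and a fixed threshold, their interval has width at least $n^{-o(1)}$ whenever it covers all single attackers (Remark 3.1). Our networks and detector give polynomially small error, with the best possible exponent.
3. Their delay is $n$. On our networks it is $O(\log n)$, which is optimal at bounded degree.

The main contribution is the pair of exact exponents. For example, at $\varphi=1/2$ the optimum is $n^{-1/6}$ with nonnegative weights and $n^{-1/2}$ with signed weights, up to factors $n^\varepsilon$. The upper bounds require specially designed networks and, as in [1], exact arithmetic and knowledge of the weights.

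Section 2 states the problem, and Section 3 proves the lower bounds. Section 4 constructs the networks and proves their privacy. Section 5 gives the detector and the matching upper bounds. Section 6 evaluates the exponents, and Section 7 concludes.

**Notations:** $\mathbf e_j$ is a canonical basis vector, $\mathbf 1$ is the all-one vector, and $\mathrm i=\sqrt{-1}$. The Euclidean norm and its operator norm are $\|\cdot\|$, and $\|\cdot\|_q$ is the $\ell^q$ norm. The vector $\zeta_S$ equals $\zeta$ on $S$ and zero elsewhere. By Pinsker's inequality, shifting a sequence of independent standard normal variables by a deterministic sequence of $\ell^2$ norm $t$ changes its law by at most $t/2$ in total variation.

## 2 Problem Formulation

### 2.1 Privacy-Preserving Average Consensus

The weight matrix $A=[a_{ij}]\in\mathbb R^{n\times n}$ is symmetric and satisfies:

- **(A1)** its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ obey $\lambda_1=1$ and $|\lambda_j|<1$ for $j\ge2$;
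- **(A2)** $A\mathbf 1=\mathbf 1$.

These conditions allow negative weights. Distinct agents $i,j$ are neighbors when $a_{ij}\ne0$. The set $\bar{\mathcal N}_i$ consists of $i$ and its neighbors.

Fix $0<\varphi<1$, and let the $v_i(k)$ be independent standard normal variables. Put $w(0)=v(0)$ and $w(k)=\varphi^kv(k)-\varphi^{k-1}v(k-1)$ for $k\ge1$. The agents broadcast $x^+(k)=x(k)+w(k)$.

### 2.2 Attack Models and Certified Error

An unknown set $F$ of at most $p$ agents adds inputs $u(k)\in\mathbb R^n$ supported on $F$. The update is $x(k+1)=Ax^+(k)+u(k)$, so

$$x^+(k+1)=Ax^+(k)+w(k+1)+u(k).\tag{1}$$

The error of the consensus value is $e=\frac1n\sum_k\mathbf 1^\top u(k)$. We set $|e|=\infty$ if $\sum_k\|u(k)\|$ diverges.

The *view* of agent $i$ consists of the broadcasts of $\bar{\mathcal N}_i$ and its own initial state and noise. Attackers pool their views, both to choose inputs and to infer initial states. A *detector* of agent $i$ is any measurable rule, possibly randomized, that decides from its view whether to raise an alarm.

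**Definition 2.1 (Certified Error).** A detector of agent $i$ *certifies error $\mathcal E$ against $p$ attackers at level $\alpha$* if, for every $x(0)\in\mathbb R^n$:

1. without an attack, $\mathbb P[\text{alarm}]\le\alpha$;
2. under any attack by at most $p$ other agents, $\mathbb P[\text{no alarm and }|e|>\mathcal E]\le\alpha$.

**Definition 2.2 (Delay).** Such a detector has *delay $L$* if it is causal and there is a finite $U$ with the following property. For every initial state and every such attack, with probability at least $1-\alpha$, an alarm occurs by time $k+L$ whenever $\max_a|u_a(k)|>U$.

## 3 Limits of Security Protection

In this section agent 1 is the monitor, $S=\bar{\mathcal N}_1$, and $m=|S|\le n/2$.

The ratio defining $\gamma$ tends to $\infty$ as $\chi\to0$ and tends to $1$ from below as $\chi\to\infty$. Its minimum is therefore attained at some $\chi_*$, and $0<\gamma<1$. For $0\le\theta<1$ define

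$$M(\theta)=\max_{\chi\ge0}\frac{\sinh(\theta\chi)}{\cosh\chi}.$$

This function is strictly increasing and less than $1$, with $M(0)=0$ and $M(\gamma)=\varphi$.

The first lemma uses the known reduction of $\ell^q$ numerical-range estimates to two points; see Haase, Kunstmann and Vogt [10]. The constant $M$ also occurs in the study of the numerical index of $\ell^q$ [11].

**Lemma 3.1.** Suppose that $\theta=0$, or that $A$ is nonnegative and $0<\theta<1$. Let $\mu>M(\theta)$. Then there is an agent $a\notin S$ such that $\zeta=(\mathrm i\mu I-A)^{-1}\mathbf e_a$ satisfies

$$\|\zeta_S\|\le\frac{(2m/n)^{(1+\theta)/2}}{\mu-M(\theta)}.$$

*Proof.* Put $q=2/(1+\theta)$ and $M=M(\theta)$. We first show that

$$\|(\mathrm i\mu I-A)f\|_q\ge(\mu-M)\|f\|_q\qquad(f\in\mathbb C^n).\tag{2}$$

For $\theta=0$ this is the spectral theorem. Otherwise, let $f_j^*=|f_j|^{q-2}\overline{f_j}$, with $f_j^*=0$ if $f_j=0$. For two nonzero entries write $|f_j|^q=\varrho\exp(\chi)$ and $|f_l|^q=\varrho\exp(-\chi)$. The products $f_lf_j^*$ and $f_jf_l^*$ have opposite arguments, so

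$$|\operatorname{Im}(f_lf_j^*+f_jf_l^*)|\le\big||f_l||f_j|^{q-1}-|f_j||f_l|^{q-1}\big|=2\varrho|\sinh\theta\chi|\le M(|f_j|^q+|f_l|^q).$$

The resulting bound also holds if an entry vanishes. Multiply by $a_{jl}/2$ and sum over $j,l$. This gives $|\operatorname{Im}\sum_j(Af)_jf_j^*|\le M\|f\|_q^q$. Hence

$$(\mu-M)\|f\|_q^q\le\Big|\sum_j((\mathrm i\mu I-A)f)_jf_j^*\Big|,$$

and Hölder's inequality gives (2).

The matrix $G=(\mathrm i\mu I-A)^{-1}$ is symmetric. Applying (2) to its columns indexed by $S$ gives

$$\sum_a\sum_{j\in S}|G_{ja}|^q\le m(\mu-M)^{-q}.$$

Among the at least $n/2$ agents $a\notin S$, choose one with the smallest inner sum. Since $q\le2$, we have $\|\zeta_S\|\le\|\zeta_S\|_q$, and the claim follows. ∎

We turn this bound into an attack by a change of measure, as is customary in the study of stealthy attacks [12].

**Theorem 3.1 (Lower Bound on the Error).** Suppose that $\theta=0$, or that $A$ is nonnegative and $0<\theta<\gamma$. If agent 1 certifies error $\mathcal E$ against one attacker at level $1/4$, then

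$$\mathcal E\ge\frac{C}{n}\Big(\frac nm\Big)^{(1+\theta)/2},$$

where $C>0$ depends only on $\varphi$ and $\theta$.

*Proof.* Put $\mu=(M(\theta)+\varphi)/2$ and $\lambda=\mathrm i\mu$. Take $a$ and $\zeta$ from Lemma 3.1. Agent $a$ injects

$$u(k)=U\operatorname{Re}(\lambda^k)\mathbf e_a,\qquad U=\tfrac12\sqrt{1-\mu^2/\varphi^2}\,(\mu-M(\theta))\Big(\frac n{2m}\Big)^{(1+\theta)/2}.$$

The resulting error is $e=U/(n(1+\mu^2))\ge U/(2n)$.

Let $b=(\lambda I-A)\zeta_S$. Then $\|b\|\le|\lambda-1|\,\|\zeta_S\|$. Also $b_1=((\lambda I-A)\zeta)_1=0$, because the first row of $A$ is supported on $S$. Define

$$\tilde x^+(k)=x^+(k)-U\operatorname{Re}[\lambda^k(\zeta-\zeta_S)],\qquad \tilde v(k)=v(k)+U\operatorname{Re}\Big[\Big(\frac\lambda\varphi\Big)^k\frac b{\lambda-1}\Big].$$

By (1),

$$\tilde x^+(k+1)-A\tilde x^+(k)=w(k+1)+U\operatorname{Re}(\lambda^kb)=\varphi^{k+1}\tilde v(k+1)-\varphi^k\tilde v(k).$$

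Thus $\tilde x^+$ is an attack-free run driven by $\tilde v$. Its initial state $\tilde x^+(0)-\tilde v(0)$ is deterministic. It has the same broadcasts on $S$ as the attacked run. Since $b_1=0$, agent 1 also has the same initial state and noise in both runs.

The shift $\tilde v-v$ has $\ell^2$ norm at most $U\|\zeta_S\|/\sqrt{1-\mu^2/\varphi^2}\le1/2$. The attacked view is therefore within total variation $1/4$ of an honest view, and an alarm has probability at most $1/2$. Definition 2.1 then forces $\mathcal E\ge e$. ∎

The same proof applies to several monitors that pool their views, with $S$ the union of their sets $\bar{\mathcal N}_i$.

**Theorem 3.2 (Lower Bound on the Delay).** If all degrees are at most $d\ge2$, a detector with delay $L$ against one attacker at level $1/4$ has $L\ge\log_dn-1$.

*Proof.* An input at time $0$ from an agent at distance greater than $L$ does not affect the monitor's view up to time $L$. However large the input is, an alarm by then has probability at most $1/4$. So all agents lie within distance $L$, and $n\le d^{L+1}$. ∎

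**Remark 3.1.** Let $A$ be nonnegative, let $m$ be bounded, and suppose that the rank condition of [1] holds for each single attacker. For $B=\mathbf e_a$, the interval of [1] has half-width at least $c\|\mathcal Q_B\|/n$. Here $c$ is the threshold constant, and $\mathcal Q_B$ recovers $u_a(0)$ from an orthogonal projection of $n+1$ noise-free observations.

Take any $\theta<1$ and $M(\theta)<\mu<1$, with $a,\zeta$ from Lemma 3.1. Applying the recovery identity to the trajectory $(\mathrm i\mu)^k\zeta$ gives $1\le\|\mathcal Q_B\|\|\zeta_S\|/\sqrt{1-\mu^2}$. The half-width is thus $\Omega(c\,n^{-(1-\theta)/2})$ for every $\theta<1$. For fixed $c$, no choice of nonnegative weights makes that interval polynomially small.

## 4 Privacy Protection Against Curious Attackers

### 4.1 Network Construction

We start from a smaller graph and replace each of its vertices, called *sites*, by a cluster of agents.

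**Definition 4.1 (Base).** A *base* with parameters $\Delta$ and $0<\eta<1$ is a connected graph $H$ on $N$ sites, of degree at most $\Delta$, together with a real symmetric matrix $T$ supported on its edges. It must have one of two types:

- **(N)** $T$ is nonnegative, with row sums at most $1-\eta$;
- **(S)** $\|T\|\le1-\eta$.

We also write $H$ for the adjacency matrix, and $H[s]$ for the site $s$ together with its neighbors.

Fix $p\ge1$ and $\varepsilon>0$. Put $D=(p+1)(\Delta+3)$, and choose an integer $\ell\ge2p+1$ with

$$(\ell-1)^D>p+1+p/\varepsilon.\tag{3}$$

Each cluster is a copy of $Y=\mathbb Z_\ell^D$ and has size $R=\ell^D$. On $\mathbb R^Y$, let $E_t$ average over coordinate $t$, and put

$$E=E_1\cdots E_D,\qquad \Pi=(I-E_1)\cdots(I-E_D).$$

Every entry of $E$ is $1/R$. The matrix $\Pi$ is the orthogonal projection onto a space $\mathcal W$ of dimension $(\ell-1)^D$. Both $E$ and the $E_t$ vanish on $\mathcal W$.

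Assume $N>2D$, identify the sites with $\mathbb Z_N$, and let $J$ be the cyclic shift matrix. The $n=NR$ agents are the pairs $(s,y)\in\mathbb Z_N\times Y$. Put $\delta_0=\eta/(4(\Delta+2D))$. For $\delta\in[\delta_0,2\delta_0]$ define

$$Z=(\delta H+\Lambda)\otimes E+\delta\sum_{t=1}^D(J^t+J^{-t})\otimes E_t,\qquad A_0=\begin{cases}T\otimes I+Z&\text{for type (N)},\\ T\otimes\Pi+Z&\text{for type (S)}.\end{cases}$$

The diagonal matrix $\Lambda$ is determined by $A_0\mathbf 1=\mathbf 1$. Its diagonal entries are at least $\eta/2$.

For each site choose an orthogonal matrix $O_s$ that fixes $\mathcal W^\perp$ pointwise and satisfies

$$\|O_s-I\|\le\delta_0/(4R).\tag{4}$$

With $O=\operatorname{diag}(O_s)$, the weight matrix is $A=OA_0O^\top$.

The three ingredients have separate roles. The matrix $T$ carries evidence of an attack to the monitor. The sum over $t$ provides privacy. The matrices $O_s$, fixed in Lemma 5.2, stop attackers from cancelling each other's evidence.

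**Lemma 4.1.** For all but finitely many $\delta$, the matrix $A$ satisfies (A1) and (A2) and has degree at most $R(\Delta+2D+1)$. It is nonnegative for type (N). Each agent of cluster $s$ observes every cluster in $H[s]$. Moreover,

$$AO(f\otimes\xi)=O(Tf\otimes\xi)\qquad(f\in\mathbb R^N,\ \xi\in\mathcal W).\tag{5}$$

*Proof.* The vector $\mathbf 1$ and the ranges of $E$ and $E_t$ lie in $\mathcal W^\perp$. Hence $A\mathbf 1=\mathbf 1$ and $OZO^\top=Z$. This gives (A2) and the degree bound. Identity (5) follows from $Z(f\otimes\xi)=0$. The diagonal blocks of $A$ are the positive matrices $\Lambda_{ss}E$.

For type (N), (4) shows that each entry of $T_{ss'}O_sO_{s'}^\top$ is at least $-\delta_0/(2R)$. Adding $\delta E$ makes every block on an edge of $H$ positive. Thus $A$ is stochastic and irreducible with positive diagonal, which gives (A1).

For type (S), $Z$ is stochastic and irreducible with positive diagonal. The matrix $A_0$ acts as $T\otimes I$ on $\mathbb R^N\otimes\mathcal W$ and as $Z$ on the orthogonal complement. This gives (A1). Each entry of a block on an edge of $H$ is a nonconstant affine function of $\delta$, so it vanishes for at most one $\delta$. ∎

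### 4.2 Initial State Privacy

The next theorem verifies the privacy condition of [1, 2] and gives a privacy level independent of $n$.

**Theorem 4.1.** Let $|F|\le p$ and $j\notin F$. Then $j$ has a neighbor $l\notin\bigcup_{b\in F}\bar{\mathcal N}_b$ with $a_{jl}\ge\delta_0/\ell$.

For any real $\tau$, adding $\tau(I-A)\mathbf e_l$ to $x(0)$ changes $x_j(0)$ by at least $|\tau|\delta_0/\ell$. It changes the law of the attackers' view by at most $|\tau|/2$ in total variation.

*Proof.* Write $j=(s,y)$, and consider the candidates $l_t=(s+t,y+\mathbf e_t)$ for $1\le t\le D$. Discard the at most $\Delta$ candidates with $s+t\in H[s]$. Every remaining candidate has $a_{jl_t}=\delta/\ell$.

Let $b=(s',y')\ne j$ be an attacker. At most $\Delta+1$ candidates have $s+t\in H[s']$. It can observe any other candidate only if, for some $t'$, we have $s+t-s'\equiv\pm t'$ and $y'$ agrees with $y+\mathbf e_t$ outside coordinate $t'$. There are two cases.

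- If $y'=y$, then $t'=t$. As $s'\ne s$, this forces $s'\equiv s+2t$, which holds for at most one $t$.
- If $y'\ne y$, then $y'$ differs from $y$ in at most two coordinates, and $t$ is one of them.

Each attacker therefore observes at most $\Delta+3$ candidates. Since $D>\Delta+p(\Delta+3)$, some candidate $l$ remains.

Now change $x(0)$ as stated and add $\tau A\mathbf e_l$ to $v(0)$. Then $x^+(0)$ changes only at $l$. The attackers' own initial states and noises are unchanged. By (1) and induction, all their inputs and all later broadcasts are unchanged too. The noise has been shifted by a vector of norm at most $|\tau|$, which proves the claim. ∎

## 5 Security Protection Against Malicious Attackers

### 5.1 Attack Detector

We use parity relations [13] in polynomial form [14], with the decaying threshold of [1]. Unlike in [1], the window is short and the residual is normalized by its noise covariance.

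**Definition 5.1 (Check).** A *check of length $L$* for agent $i$ is a real polynomial vector $\pi(z)=\sum_{j<L}\pi_jz^j$ such that every coefficient of

$$(zI-A)\pi(z)=\sum_{j=0}^Lh_jz^j$$

is supported on $\bar{\mathcal N}_i$.

Put $\pi_{-1}=\pi_L=0$ and $m=|\bar{\mathcal N}_i|$. Since $\pi_{j-1}=A\pi_j+h_j$, a check is determined by $h_1,\dots,h_L$. The checks thus form a space of dimension at most $mL$.

At time $k+L$ the agent can compute $r_\pi(k)=\sum_jh_j^\top x^+(k+j)$. By (1),

$$r_\pi(k)=r^{\mathrm n}_\pi(k)+\sum_{j<L}\pi_j^\top u(k+j),\qquad r_\pi^{\mathrm n}(k)=\sum_{j=0}^L\varphi^{k+j}(\pi_{j-1}-\pi_j)^\top v(k+j).\tag{6}$$

The noise term has standard deviation $\varphi^k\sigma(\pi)$, where

$$\sigma(\pi)^2=\sum_{j=0}^L\varphi^{2j}\|\pi_{j-1}-\pi_j\|^2.$$

This defines a Euclidean norm on checks. By Parseval's identity, $\sigma(\pi)^2$ is the mean of $\|(z-1)\pi(z)\|^2$ on $|z|=\varphi$. Hence

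$$\sigma(\pi)\le2\max_{|z|=\varphi}\|\pi(z)\|.\tag{7}$$

**Definition 5.2 (Detector).** Let $r(k)$ list the values $r_\pi(k)$ over a $\sigma$-orthonormal basis of checks. Fix $c>0$ and $\varphi<\rho<1$. Raise an alarm at time $k+L$ if $\|r(k)\|>c\rho^k$.

The detector does not need to know or enumerate the possible sets $F$.

### 5.2 False Alarm Rate

Let $r^{\mathrm n}(k)$ be the noise part of $r(k)$. Let $\Omega$ be the event that $\|r^{\mathrm n}(k)\|\le c\rho^k$ for all $k$.

**Theorem 5.1.** The false alarm rate $\alpha=1-\mathbb P[\Omega]$ satisfies

$$\alpha\le\frac{2^{mL/2}\exp(-c^2/4)}{1-\exp\!\big(-c^2(\rho^2/\varphi^2-1)/4\big)}.$$

In particular, if $mL=O(\log n)$ and $c=\ln n$, then $\alpha\le n^{-2}$ for large $n$.

*Proof.* The vector $g=\varphi^{-k}r^{\mathrm n}(k)$ is standard normal in dimension at most $mL$. Hence $\mathbb E\exp(\|g\|^2/4)\le2^{mL/2}$. Apply Markov's inequality and sum over $k$, using $(\rho/\varphi)^{2k}\ge1+k(\rho^2/\varphi^2-1)$. ∎

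### 5.3 Detectability

A check *isolates $a$ in $F$* if its entry at $a$ is the constant polynomial $1$ and its entries on $F\setminus\{a\}$ vanish.

**Lemma 5.1.** Suppose that, for all $|F|\le p$ and $a\in F$, some check of length $L$ with $\sigma(\pi)\le\sigma_*$ isolates $a$ in $F$. Then, at the level $\alpha$ of Theorem 5.1, the detector has delay $L$ and certifies the error

$$\frac{2pc\,\sigma_*}{n(1-\rho)}.$$

*Proof.* For such a check, (6) gives $u_a(k)=r_\pi(k)-r^{\mathrm n}_\pi(k)$. Suppose that $\Omega$ holds and no alarm occurs by time $k+L$. The Cauchy–Schwarz inequality then gives $|u_a(k)|\le2c\sigma_*\rho^k$. This proves the delay, and summing over $a$ and $k$ proves the error bound. ∎

The argument holds for each realization in $\Omega$, so it also covers adaptive attackers. The next two lemmas produce the isolating checks.

**Lemma 5.2.** For large $N$, the $O_s$ can be chosen so that the following holds. For every $|F|\le p$ and $a\in F$, there is $\xi\in\mathcal W$ with $\|\xi\|\le n^\varepsilon$ such that

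$$(O_s\xi)_y=\begin{cases}1&(s,y)=a,\\0&(s,y)\in F\setminus\{a\}.\end{cases}$$

*Proof.* It suffices to treat $|F|=p$. For $\phi\in\mathbb R^F$, let $\phi_s\in\mathbb R^Y$ be its part in cluster $s$. Define $\Gamma_F:\mathbb R^F\to\mathcal W$ by $\Gamma_F\phi=\sum_sO_s^\top\Pi\phi_s$. The required equations say $\Gamma_F^\top\xi=\mathbf e_a$. It is therefore enough to make the least singular value of every $\Gamma_F$ at least $n^{-\varepsilon}$.

The diagonal entries of $\Pi$ equal $\varpi=(1-1/\ell)^D$. Its other entries have modulus at most $\varpi/(\ell-1)$. Since $\phi_s$ has at most $p$ nonzero entries, diagonal dominance gives $\|\Pi\phi_s\|^2\ge\varpi\|\phi_s\|^2/2$. If $\|\phi\|=1$, some site thus has $\|\Pi\phi_s\|^2\ge\varpi/(2p)$.

Choose the $O_s|_{\mathcal W}$ independently from Haar measure conditioned on (4). The conditioning event has positive probability independent of $N$. Fix a unit vector $\phi$, and condition on all the $O_s$ except the one at the site just found. The remaining term of $\Gamma_F\phi$ has bounded density relative to the uniform law on a sphere in $\mathcal W$, whose radius is bounded below. Therefore

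$$\mathbb P[\|\Gamma_F\phi\|\le t]\le C\,t^{\dim\mathcal W-1},$$

with $C$ independent of $N$, $F$ and $\phi$.

The unit sphere of $\mathbb R^F$ has an $n^{-\varepsilon}$-net with at most $(3n^\varepsilon)^p$ points. As $\|\Gamma_F\|\le\sqrt p$, it suffices that $\|\Gamma_F\phi\|>(1+\sqrt p)n^{-\varepsilon}$ on this net. A union bound over the nets of all sets $F$ gives failure probability

$$O\big(n^{\,p-\varepsilon(\dim\mathcal W-1-p)}\big),$$

which tends to zero by (3). ∎

From now on, fix these $O_s$, and then choose $\delta$ as in Lemma 4.1.

**Definition 5.3 (Chain).** For $\beta>0$, a *$\beta$-chain* at a site $o$ is a list of unit vectors $g_0,\dots,g_K\in\mathbb R^N$ with disjoint supports. With $g_{-1}=g_{K+1}=0$, we require that $g_0$, $g_K$ and all the vectors

$$Tg_t-\beta(g_{t-1}+g_{t+1}),\qquad 0\le t\le K,$$

be supported on $H[o]$.

**Lemma 5.3.** Let $g_0,\dots,g_K$ be a $\beta$-chain at $o$, and suppose that $g_\tau(s)\ne0$. Let $|F|\le p$, and let $a\in F$ belong to cluster $s$. Then every agent of cluster $o$ has a check of length $K+1$ that isolates $a$ in $F$, with

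$$\sigma(\pi)\le2n^\varepsilon\sqrt{K+1}\;\frac{\exp(\omega\max\{\tau,K-\tau\})}{|g_\tau(s)|},\qquad\omega=\operatorname{arsinh}\frac{\varphi}{2\beta}.\tag{8}$$

*Proof.* For $j\in\mathbb Z$, define the scaled Chebyshev polynomial $P_j$ by $P_j(2\beta\cos\vartheta)=\cos j\vartheta$. It has degree $|j|$, and $zP_j=\beta(P_{j-1}+P_{j+1})$. Put

$$f(z)=\frac1{g_\tau(s)}\sum_{t=0}^KP_{t-\tau}(z)\,g_t.$$

The entry of $f$ at $s$ is identically $1$. In $(zI-T)f$, the recurrence cancels the terms in $g_1,\dots,g_{K-1}$, and what remains is supported on $H[o]$.

Take $\xi$ from Lemma 5.2 and set $\pi=O(f\otimes\xi)$. By (5), $(zI-A)\pi$ is supported on the clusters of $H[o]$, so $\pi$ is a check. Its entry at $(s',y)$ is $f_{s'}(z)(O_{s'}\xi)_y$, so it isolates $a$.

If $|2\beta\cos\vartheta|\le\varphi$, then $\sinh|\operatorname{Im}\vartheta|\le|\cos\vartheta|\le\sinh\omega$. Hence $|P_j(z)|\le\exp(|j|\omega)$ on $|z|=\varphi$. Now (7) gives (8). ∎

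### 5.4 Asymptotic Consensus and Error

It remains to find bases that make (8) small. The first resembles the glued trees of [15], with a real branching number tuned to $\varphi$.

**Theorem 5.2 (Nonnegative Weights).** Fix $0<\varphi<\rho<1$, $p\ge1$ and $\varepsilon>0$. For infinitely many $n$ there is a network with nonnegative weights and degree bounded independently of $n$ such that:

1. Theorem 4.1 holds, with constants independent of $n$;
2. each of $p+1$ designated agents certifies error $n^{-(1-\gamma)/2+\varepsilon}$ against $p$ attackers at level $n^{-2}$, with delay $O(\log n)$.

*Proof.* We may assume $\varepsilon\le1-\gamma$. Put $\beta=(1-\eta)^2/(2\cosh\chi_*)$. By the definition of $\gamma$, we can choose $\eta>0$ so small that

$$\omega=\operatorname{arsinh}(\varphi/2\beta)\le(\gamma+\varepsilon)\chi_*\le\chi_*.$$

For a large integer $\kappa$, take layers $t=0,\dots,2\kappa$ of sizes

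$$N_t=\big\lceil N_0\exp(2\chi_*\min\{t,2\kappa-t\})\big\rceil,\qquad N_0=\lceil1/\eta\rceil.$$

Rounding increases each size by a factor of at most $1+\eta$. Identify the sites of layer $t$ with $N_t$ equal intervals $I_s$ that partition $[0,1]$. For sites $s,s'$ in consecutive layers $t,t'$, set

$$T_{ss'}=\beta\sqrt{N_tN_{t'}}\;|I_s\cap I_{s'}|.$$

All other entries are zero. The total weight from $s$ to layer $t'$ is $\beta\sqrt{N_{t'}/N_t}$. Each row sum is thus at most $2\beta\sqrt{1+\eta}\cosh\chi_*\le1-\eta$.

Fix a site $o$ in layer $0$. Let $H$ consist of the support of $T$ and edges from $o$ to the other sites of the two end layers. This graph is connected, and its degree is bounded independently of $\kappa$. We have a base of type (N).

Let $g_t$ equal $N_t^{-1/2}$ on layer $t$ and zero elsewhere. Then $Tg_t=\beta(g_{t-1}+g_{t+1})$, so these vectors form a $\beta$-chain at $o$ with $K=2\kappa$. For a site in layer $\tau\le\kappa$, the fraction in (8) is at most

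$$\sqrt{2N_0}\exp\big(\chi_*\tau+\omega(2\kappa-\tau)\big)\le\sqrt{2N_0}\exp\big((\chi_*+\omega)\kappa\big)\le\sqrt{2N_0}\;n^{(1+\gamma+\varepsilon)/2}.$$

The first inequality uses $\omega\le\chi_*$, and the second uses $n\ge\exp(2\chi_*\kappa)$. The layers $\tau>\kappa$ are symmetric.

Apply the construction of Section 4, and designate $p+1$ agents of cluster $o$. Take $L=2\kappa+1$ and $c=\ln n$. Theorem 5.1 and Lemmas 5.1 and 5.3 give the error

$$O\big(n^{-(1-\gamma)/2+3\varepsilon/2}\log^{3/2}n\big).$$

Running the argument with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. ∎

At least one designated agent is benign, so no particular agent has to be trusted. With signed weights, all agents can be monitors at once. The base below combines Feynman's clock construction [16] with mutually unbiased bases.

**Theorem 5.3 (Signed Weights).** Fix $0<\varphi<\rho<1$, $p\ge1$ and $\varepsilon>0$. For infinitely many $n$ there is a network with degree bounded independently of $n$ such that:

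1. Theorem 4.1 holds, with constants independent of $n$;
2. every agent certifies error $n^{-1/2+\varepsilon}$ against $p$ attackers at level $n^{-2}$, with delay $O(\log n)$.

*Proof.* In $\mathbb R^4$, split the vectors $\frac12(1,\pm1,\pm1,\pm1)$ by the parity of their number of minus signs. Together with the canonical basis, this gives three orthonormal bases. Vectors from different bases have inner product $\pm1/2$. Tensor powers give three orthonormal bases $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of $\mathbb R^Q$ with cross inner products $\pm Q^{-1/2}$, where $Q$ is any power of $4$. Take $\ln Q\ge12/\varepsilon$.

Arrange $6\kappa$ layers in a cycle, and label them by words in $\{1,2,3\}^\kappa$ as follows. Keep the word $1\cdots1$ for $\kappa$ steps, then change its letters to $2$ one at a time. Repeat this from $2$ to $3$, and then from $3$ to $1$. Each constant word occupies $\kappa+1$ consecutive layers, and every word omits at least one letter.

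A layer with word $b_1\cdots b_\kappa$ has one site $s$ for each vector $\psi_s$ of the basis $\mathcal B_{b_1}\otimes\cdots\otimes\mathcal B_{b_\kappa}$. Thus $N=6\kappa Q^\kappa$. For sites in consecutive layers, put

$$T_{ss'}=\tfrac14\langle\psi_s,\psi_{s'}\rangle,$$

and let all other entries be zero. Consecutive words differ in at most one letter, so each row has at most $2Q$ nonzero entries. Also, $4T$ is the sum of an orthogonal matrix and its transpose, so $\|T\|\le1/2$. The support of $T$ is connected: changing all $\kappa$ letters links any vector of one constant layer to any vector of the next constant word.

A *port of type $j$* is a pair of sites that carry the same vector and lie in consecutive layers labeled $j\cdots j$. There are $N/6$ ports of each type. Assign to each site one port of each type, using each port six times. Form $H$ from the support of $T$ by joining each site to the sites of its assigned ports, omitting loops. A site belongs to at most two ports, so $H$ has degree at most $2Q+18$. This is a base of type (S) with $\eta=1/2$.

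Now let $o$ and $s$ be any sites. Choose a letter $j$ missing from the word of $s$. Let $\psi$ be the vector carried by the port of type $j$ assigned to $o$. Number the layers $0,\dots,K=6\kappa-1$ around the cycle so that this port lies in layers $0$ and $K$. Define $g_t(s')=\langle\psi_{s'},\psi\rangle$ on layer $t$, and zero elsewhere.

Each layer is an orthonormal basis. Hence $\|g_t\|=1$ and $Tg_t=\frac14(g_{t-1}+g_{t+1})$, with indices read cyclically. The vectors $g_0$ and $g_K$ are supported on the port, so we have a $\frac14$-chain at $o$.

By the choice of $j$, the layer $\tau$ containing $s$ has $|g_\tau(s)|=Q^{-\kappa/2}$. Since $\omega=\operatorname{arsinh}(2\varphi)<2$, the fraction in (8) is at most

$$Q^{\kappa/2}\exp(12\kappa)\le n^{1/2+\varepsilon}.$$

Apply the construction of Section 4 with $L=6\kappa$ and $c=\ln n$. Theorem 5.1 and Lemmas 5.1 and 5.3 give every agent the error $O(n^{-1/2+2\varepsilon}\log^{3/2}n)$. Running the argument with $\varepsilon/3$ completes the proof. ∎

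**Remark 5.1.** On $\Omega$, the absence of alarms forces $\|u(k)\|=O(\rho^k)$. Also $\|w(k)\|=O(\rho^k)$ almost surely. In both constructions the states then converge to the initial average plus $e$, at rate at most $\max\{\rho,|\lambda_2|,|\lambda_n|\}$, as in [1].

## 6 Numerical Examples

The number $\gamma$ is the solution of $M(\gamma)=\varphi$. Two cases have closed forms. Substituting $t=\sinh(\chi/2)$ and $t=\sinh(\chi/3)$, respectively, gives

$$M(1/2)=\max_{t\ge0}\frac{t}{1+2t^2}=\frac1{\sqrt8},\qquad M(2/3)=\max_{t\ge0}\frac{2t}{1+4t^2}=\frac12.$$

The table shows the optimal errors up to factors $n^\varepsilon$. Decimal exponents are rounded. The first row uses the noise parameter of the example in [1].

| $\varphi$ | $\gamma$ | Nonnegative weights | Signed weights |
|---|---|---|---|
| $0.2$ | $0.295$ | $n^{-0.352}$ | $n^{-1/2}$ |
| $1/\sqrt8$ | $1/2$ | $n^{-1/4}$ | $n^{-1/2}$ |
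| $1/2$ | $2/3$ | $n^{-1/6}$ | $n^{-1/2}$ |
| $0.9$ | $0.964$ | $n^{-0.018}$ | $n^{-1/2}$ |

For $\varphi=1/2$, the layers in Theorem 5.2 grow by the factor $\exp(2\chi_*)=9+4\sqrt5\approx17.9$.

## 7 Conclusion

For bounded degree and a fixed number of attackers, we have found the optimal exponent of the error that one agent can certify in the model of Sun and Mo. It is $-(1-\gamma)/2$ for nonnegative weights and $-1/2$ for signed weights. Designed networks approach these exponents arbitrarily closely while keeping initial states private and attaining the optimal logarithmic order of delay.

The results are asymptotic, and the degree bounds in the constructions are very large. We have not settled whether all agents can attain the nonnegative exponent at once, or what the best exponent is for a prescribed small degree.
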